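# The Price of Sparsity in Maximum Hands-off Control of High-Order Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum hands-off control keeps the actuator at rest for as long as possible. In this article we ask how much of the reachable set is lost when the actuator must rest for a fixed fraction $\sigma$ of the horizon $T$. We consider controllable single-input linear time-invariant systems of order $n$ with a bounded input, without the normality assumption. The *price of sparsity* is defined as the loss of logarithmic volume per state dimension. We show that the price is at most $32\sigma^2+1/n$ for every such system and every $\sigma\le1/2$, and that the exponent $2$ cannot be improved. We then let $n\to\infty$, assuming that all but $o(n)$ eigenvalues have modulus $o(n/T)$. Under this assumption the price converges to a function of $\sigma$ that does not depend on the systems or their horizons. We prove that this function equals $\sigma^{6+4\sqrt2+o(1)}$ as $\sigma\to0$.

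## I. INTRODUCTION

An actuator that is switched off uses no fuel and needs no communication. *Maximum hands-off control*, introduced by Nagahara, Quevedo and Nešić [1], exploits this by steering the state to the origin with a bounded input of shortest possible support.

The qualitative theory is well developed. Under normality, the problem is equivalent to $L^1$-optimal control [1]. Ikeda and Nagahara [2] removed this assumption. They showed that an optimal control exists and takes only the values $0,\pm1$, that its cost equals the optimal $L^1$ cost, and that the value function is convex. Related characterizations and extensions are given in [3], [4] and surveyed in [5].

These results do not say how much a designer gives up in exchange for sparsity. Suppose that the actuator must rest for a fraction $\sigma$ of the time. The states that can still be steered to the origin form a convex subset $\mathcal R^\sigma$ of the reachable set $\mathcal R$. It follows from [2] that $(1-\sigma)\mathcal R\subset\mathcal R^\sigma$, and the factor $1-\sigma$ is optimal for a chain of integrators. This suggests a loss that is linear in $\sigma$. The volume of $\mathcal R$ has been computed in [6], [7], but we know of no published high-dimensional estimate for $\mathcal R^\sigma$, with $\sigma$ fixed, that improves on this inclusion.

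We show that, measured by volume, the loss is much smaller in high dimension. Let

$$I(\sigma)=\frac1n\log\frac{\operatorname{vol}\mathcal R}{\operatorname{vol}\mathcal R^\sigma}.$$

Then $e^{I(\sigma)}$ is the factor by which the input bound must be raised to recover the lost volume. For controllable single-input systems we prove the following.

1. Every system satisfies $I(\sigma)\le32\sigma^2+1/n$ for $\sigma\le1/2$ (Theorem 1). Banks of oscillators on long horizons attain the order $\sigma^2$.
2. If all but $o(n)$ eigenvalues have modulus $o(n/T)$, then $I(\sigma)$ converges as $n\to\infty$ to a universal function $I_*(\sigma)$ (Theorem 2). This fails if $o(n/T)$ is replaced by $O(n/T)$.
3. As $\sigma\to0$, we have $I_*(\sigma)=\sigma^{6+4\sqrt2+o(1)}$ (Theorem 3). The exponent is about $11.66$.

The first result comes from an exact formula for all moments of the optimal rest time, which we obtain from a tiling of zonotopes in the manner of Shephard [9]. For the other two we show that the price changes little when a small fraction of the terminal conditions is altered. This step adapts the projection–section argument of Rogers and Shephard [11]. It allows us to replace a large system by many independent small ones acting on successive time intervals. The irrational exponent then arises from the freezing phenomenon of log-correlated fields [14], through results on random matrices by Keating and Snaith [15] and Lambert [16].

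Section II collects notation and the results that we quote. Section III defines the price and proves the bound for all systems. Section IV establishes the high-order limit and its exponent. Section V gives examples on the sharpness of the theorems, and Section VI concludes.

## II. MATHEMATICAL PRELIMINARIES

We write $\|u\|_p$ for the $L^p$ norm and $\|u\|_0$ for the measure of $\{t:u(t)\ne0\}$. The letter $C$ denotes positive absolute constants. The notation $a_N\asymp b_N$ means that $a_N/b_N$ stays between two positive constants. For vectors $v_j\in\mathbb R^n$ and an index set $S$, we put $v_S=(v_j)_{j\in S}$ and

$$K(v_S)\triangleq\operatorname{conv}\{\pm v_j:j\in S\}.$$

We use the Brunn–Minkowski and Urysohn inequalities [8] and two further geometric facts.

**(G1)** [9] The zonotope $\sum_j[-v_j,v_j]$ has volume $2^n\sum_{|S|=n}|\det v_S|$.

**(G2)** (Barthe [10]) Let unit vectors $e_j\in\mathbb R^n$ and numbers $c_j>0$ satisfy $\sum_jc_je_je_j^{\mathrm T}=\mathrm{Id}$. For integrable $f_j\ge0$ on $\mathbb R$,

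$$\int_{\mathbb R^n}^*\sup\Big\{\prod_jf_j(s_j)^{c_j}:y=\sum_jc_js_je_j\Big\}\,dy\ \ge\ \prod_j\Big(\int f_j\Big)^{c_j}.$$

The *circular orthogonal ensemble* consists of points $z_1,\dots,z_N$ on the unit circle with joint density proportional to $\prod_{i<j}|z_i-z_j|$. We denote its expectation by $\mathbb E_N$, and put

$$P(z)=\prod_j(z-z_j),\qquad r_N=1-\frac{(\log N)^6}N,\qquad Y_a=\frac1{2\pi}\int_0^{2\pi}|P(r_Ne^{i\theta})|^{-a}d\theta .$$

The following facts are needed only in the Appendix.

**(C1)** [15] For fixed $s>-1$,

$$\mathbb E_N|P(1)|^s=\prod_{j=0}^{N-1}\frac{\Gamma(1+j/2)\,\Gamma(1+s+j/2)}{\Gamma(1+(s+j)/2)^2}\asymp N^{s^2/2}.$$

**(C2)** [16, Theorem 1.4 and Section 3.1] For fixed $0<a<\sqrt2$, we have $\mathbb E_NY_a=N^{a^2/2+o(1)}$. Moreover, $Y_a/\mathbb E_NY_a$ converges in law to the total mass of a subcritical Gaussian multiplicative chaos, which is almost surely positive.

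**(C3)** [16, (1.8)] With probability tending to one, the ordered arguments $\theta_k\in[0,2\pi)$ of the points satisfy $\max_k|\theta_k-2\pi k/N|\le(\log N)^2/N$.

## III. MAXIMUM HANDS-OFF CONTROL AND THE PRICE OF SPARSITY

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times1}$ form a controllable pair, and consider

$$\dot x(t)=Ax(t)+Bu(t),\qquad 0\le t\le T. \tag{1}$$

A control is *admissible* if $\|u\|_\infty\le1$. With $b(t)\triangleq e^{-At}B$, it steers $\xi$ to the origin exactly when $\int_0^Tb(t)u(t)\,dt=-\xi$. The set of such states $\xi$ is the reachable set $\mathcal R$.

For $\xi\in\mathcal R$, let $V(\xi)$ be the minimum of $\|u\|_0$ over these controls. By [2, Theorems 2–4], the minimum exists and equals the minimum of $\|u\|_1$, and $V$ is convex. Since $\mathcal R$ is symmetric and $V$ is even, we ignore the sign of $\xi$ from now on.

**Definition 1.** The *hands-off ratio* of $\xi\in\mathcal R$ is $h(\xi)\triangleq1-V(\xi)/T$. For $0\le\sigma<1$, let $\mathcal R^\sigma\triangleq\{\xi\in\mathcal R:h(\xi)\ge\sigma\}$. The *price of sparsity* is

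$$I(\sigma)\triangleq\frac1n\log\frac{\operatorname{vol}\mathcal R}{\operatorname{vol}\mathcal R^\sigma}.$$

The price does not depend on the choice of state coordinates. We use $\mathbb P$ and $\mathbb E$ for the uniform distribution on $\mathcal R$, so that $\mathbb P(h\ge\sigma)=e^{-nI(\sigma)}$.

**Lemma 1.** *The function $I$ is convex and nondecreasing, and*

$$0\le I(\sigma)\le\log\frac1{1-\sigma}. \tag{2}$$

*If $\sigma>0$ and $\mathbb P(h\ge\sigma)\le e^{-g}$, then*

$$\mathbb P(h\ge s)\le e^{-gs/\sigma}\qquad\text{for all }s\ge\sigma. \tag{3}$$

*Proof.* Monotonicity is clear. Since $h$ is concave, $\mathcal R^{(1-t)\sigma+t\sigma'}$ contains $(1-t)\mathcal R^\sigma+t\mathcal R^{\sigma'}$, and the Brunn–Minkowski inequality gives convexity. Since $h(0)=1$ and $h\ge0$, we have $(1-\sigma)\mathcal R\subset\mathcal R^\sigma$, which gives (2). For $s<1$, (3) follows from convexity and $I(0)=0$. For $s\ge1$, its left side is zero. ∎

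### A. Comparison of Systems

The distribution of $h$ depends only on the function space spanned by the components of $b$. It is convenient to allow arbitrary spaces.

Let $\Omega$ be a bounded interval and $E\subset L^1(\Omega)$ a finite-dimensional real subspace. An admissible $u$ defines $\Phi u\in E^*$ by $(\Phi u)(f)=\int fu$. By the Hahn–Banach theorem, the set $\mathcal R(E)$ of these functionals is the unit ball of $E^*$. For an integrable weight $w\ge0$, define

$$H_E(\xi)\triangleq\max\Big\{\int_\Omega w\,(1-|u|):\ \|u\|_\infty\le1,\ \Phi u=\xi\Big\},$$

$$\Lambda(E,w)\triangleq\log\Big(\frac1{\operatorname{vol}\mathcal R(E)}\int_{\mathcal R(E)}e^{H_E(\xi)}d\xi\Big).$$

The maximum exists by weak\* compactness. The function $H_E$ is concave and takes values in $[0,\|w\|_1]$. If $E$ is spanned by the components of $b$, then

$$\Lambda(E,\lambda n/T)=\log\mathbb E\,e^{\lambda nh},\qquad\lambda\ge0. \tag{4}$$

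Three properties follow directly from the definition.

- **(P1)** $|\Lambda(E,w)-\Lambda(E,w')|\le\|w-w'\|_1$.
- **(P2)** A change of time variable $t=\varphi(s)$ leaves $\Lambda$ unchanged if $w$ and all $f\in E$ are transformed by $f\mapsto(f\circ\varphi)|\varphi'|$.
- **(P3)** Let $\Omega$ be partitioned into intervals $\Omega_0,\dots,\Omega_M$, and let $E=E_1\oplus\dots\oplus E_M$ with $E_j\subset L^1(\Omega_j)$. Then $\Lambda(E,w)=\sum_j\Lambda(E_j,w|_{\Omega_j})+\int_{\Omega_0}w$.

The next lemma shows that $\Lambda$ changes little under small perturbations of $E$, and also under arbitrary changes in a small fraction of its dimensions.

**Lemma 2.** *Let $0<\tau\le1/4$, and let $E,E'\subset L^1(\Omega)$ have dimension at most $n$. Suppose that there are a subspace $F\subset E$ with $\dim F\ge(1-\tau)n$ and a linear map $J:F\to E'$ with $\|Jf-f\|_1\le\tau\|f\|_1$ for all $f\in F$. Then*

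$$|\Lambda(E,w)-\Lambda(E',w)|\le C\tau\big(n\log(1/\tau)+\|w\|_1\big).$$

*Proof.* We first compare $E$ with $F$. Let $k\le\tau n$ be the codimension of $F$ in $E$. The restriction map $E^*\to F^*$ sends $\mathcal R(E)$ onto $\mathcal R(F)$, and $H_F(y)$ is the maximum of $H_E$ on the fibre over $y$.

Let $Z$ be the fibre over $0$, and let $v$ be its $k$-dimensional volume. By symmetry and the Brunn–Minkowski inequality, no fibre has larger volume. On the other hand, let $\xi$ be a maximizer in the fibre over $y$. The set $(1-\tau)\xi+\tau Z$ lies in the fibre over $(1-\tau)y$. On this set, concavity gives

$$H_E\ge(1-\tau)H_F(y)\ge H_F(y)-\tau\|w\|_1 .$$

Fubini's theorem now yields

$$(1-\tau)^n\tau^ke^{-\tau\|w\|_1}\,v\int_{\mathcal R(F)}e^{H_F}\ \le\ \int_{\mathcal R(E)}e^{H_E}\ \le\ v\int_{\mathcal R(F)}e^{H_F}.$$

Applying this with $w$ and with the zero weight proves the required bound for $|\Lambda(E,w)-\Lambda(F,w)|$. Since $J$ is injective, the same argument compares $E'$ with $JF$.

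It remains to compare $F$ with $JF$. Identify their duals through $J$, and mark the objects belonging to $JF$ with a prime. The sets $\mathcal R$ and $\mathcal R'$ are the dual unit balls of the norms $\|f\|_1$ and $\|Jf\|_1$. Hence

$$(1-\tau)\mathcal R\subset\mathcal R'\subset(1+\tau)\mathcal R. \tag{5}$$

For admissible $u$, we have $\Phi u-\Phi'u\in\tau\mathcal R\subset\frac\tau{1-\tau}\mathcal R'$. Thus $(1-\tau)\Phi u=\Phi'((1-\tau)u+\tau\tilde u)$ for some admissible $\tilde u$. Since $1-|(1-\tau)u+\tau\tilde u|\ge(1-\tau)(1-|u|)$, we obtain

$$H'((1-\tau)\xi)\ge(1-\tau)H(\xi). \tag{6}$$

By (5) and (6),

$$\Lambda(JF,w)\ge\Lambda(F,w)-\tau\|w\|_1-n\log\frac{1+\tau}{1-\tau}.$$

The reverse bound follows by using $J^{-1}$, with $\tau/(1-\tau)$ in place of $\tau$. ∎

### B. A Bound for All Systems

We now express every moment of $h$ through random polytopes.

**Proposition 1.** *Let $k\ge1$ and $N=n+k$. Let $t_1,\dots,t_N$ be independent and uniform on $[0,T]$, with expectation $\mathbb E_t$. Then*

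$$\mathbb E\,h^k=\frac{n!\ \mathbb E_t\operatorname{vol}K(b(t_1),\dots,b(t_N))}{2^n\binom Nn\,\mathbb E_t|\det(b(t_1),\dots,b(t_n))|}. \tag{7}$$

*Proof.* Divide $[0,T]$ into $M$ intervals of length $\Delta=T/M$. On the $j$th interval, replace $b$ by a constant vector $b_j$ within distance $1/M$ of $b(j\Delta)$. Choose these vectors generically, so that any $n$ of them are independent and no $q\in\mathbb R^n$ satisfies $|q^{\mathrm T}b_j|=1$ for $n+1$ indices. Define $\mathcal R_M$, $V_M$ and $h_M$ through the $L^1$ problem for this step function. By (5), (6) and their counterparts for $J^{-1}$, we have $\mathbb E\,h_M^k\to\mathbb E\,h^k$ as $M\to\infty$.

For an $n$-element set $S$ and signs $(\varepsilon_j)_{j\in S}$, let $q$ solve $q^{\mathrm T}b_j=\varepsilon_j$ for $j\in S$. Different choices give different $q$. Consider the step controls with

$$u_j\in\varepsilon_j[0,1]\ \ (j\in S),\qquad u_j=0\ \ (|q^{\mathrm T}b_j|<1),\qquad u_j=\operatorname{sgn}q^{\mathrm T}b_j\ \ (|q^{\mathrm T}b_j|>1).$$

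Their images form a parallelepiped $C_q\subset\mathcal R_M$ of volume $\Delta^n|\det b_S|$.

For $|v|\le1$ and real $s$, we have $|v|\ge sv-(|s|-1)_+$. The controls above give equality for $v=u_j$ and $s=q^{\mathrm T}b_j$. They are therefore $L^1$-optimal, and $V_M$ is affine with gradient $q$ on $C_q$. It follows that the cells $C_q$ have disjoint interiors. By (G1), their volumes add up to $\operatorname{vol}\mathcal R_M$.

Let $\nu_q$ be the number of indices with $|q^{\mathrm T}b_j|<1$. On $C_q$ we have $\nu_q/M\le h_M\le(\nu_q+n)/M$. Hence

$$\mathbb E\,h_M^k=\frac{k!\sum_q\binom{\nu_q}k|\det b_S|}{M^k\,2^n\sum_{|S|=n}|\det b_S|}+O(1/M).$$

The sum in the numerator runs over pairs $(q,U)$, where $U\supset S$ has $N$ elements and $|q^{\mathrm T}b_j|<1$ for $j\in U\setminus S$. For fixed $U$, these vectors $q$ correspond exactly to the facets of $K(b_U)$. The facet belonging to $q$ is the simplex with vertices $\varepsilon_jb_j$, $j\in S$, and its cone from the origin has volume $|\det b_S|/n!$. The sum therefore equals $n!\sum_{|U|=N}\operatorname{vol}K(b_U)$. Passing to the limit in the two Riemann sums gives (7). ∎

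This formula leads to a bound that involves neither $A$, $B$ nor $T$.

**Theorem 1.** *For every controllable system (1) and every $0\le\sigma\le1/2$,*

$$I(\sigma)\le32\sigma^2+\frac1n .$$

*Proof.* For any $v_1,\dots,v_N\in\mathbb R^n$ with $N>n$, we have

$$n!\operatorname{vol}K(v_1,\dots,v_N)\ge2^n\Big(\frac nN\Big)^{n/2}\binom Nn^{-1/2}\sum_{|S|=n}|\det v_S|. \tag{8}$$

This is a standard use of (G2), which we recall. We may assume that the vectors span $\mathbb R^n$ and, after a linear map, that $\sum_jv_jv_j^{\mathrm T}=\mathrm{Id}$. The Cauchy–Binet formula gives $\sum_S(\det v_S)^2=1$, so $\sum_S|\det v_S|\le\binom Nn^{1/2}$.

Apply (G2) to the nonzero $v_j$, with $c_j=\|v_j\|^2$, $e_j=v_j/\|v_j\|$ and $f_j(s)=e^{-|s|/\sqrt{c_j}}$. The integrand on the left is $e^{-\|y\|_K}$, where $\|\cdot\|_K$ is the norm with unit ball $K$, and its integral is $n!\operatorname{vol}K$. The right side is $2^n\prod_jc_j^{c_j/2}$. This is at least $2^n(n/N)^{n/2}$, since $\sum_jc_j=n$ and $c\log c$ is convex. Thus (8) holds.

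Insert (8) into (7), and use $(n/N)^n\ge e^{-k}$ and $\binom Nn\le(eN/k)^k$. We obtain

$$\mathbb E\,h^k\ge\Big(\frac k{e^2(n+k)}\Big)^{k/2}. \tag{9}$$

Let $0<\sigma\le1/20$ and $k=\lceil32n\sigma^2\rceil$. Suppose that $nI(\sigma)\ge k$. By (3),

$$\mathbb E\,h^k\le\sigma^k+\int_0^\infty ks^{k-1}e^{-ks/\sigma}ds=\sigma^k\Big(1+\frac{k!}{k^k}\Big)\le(2\sigma)^k .$$

Together with (9), this gives $k/(n+k)\le4e^2\sigma^2$. But $k/(n+k)\ge32\sigma^2/1.08>4e^2\sigma^2$, a contradiction. Hence $nI(\sigma)<k\le32n\sigma^2+1$.

For $1/20\le\sigma\le1/2$, (2) gives $I(\sigma)\le(2\log2)\sigma\le28\sigma^2$. ∎

## IV. HIGH-ORDER LIMIT

We now determine the behaviour of the price as $n\to\infty$. The building block is the space $\mathcal T_m\subset L^1[0,1]$ of real trigonometric polynomials of period $1$ and degree at most $m$. It belongs to the system of order $2m+1$ with $T=1$ and eigenvalues $2\pi ik$, $|k|\le m$. From now on, $h_m$ denotes the hands-off ratio of this system. Put $\ell=2m+4$ and

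$$p_m(\lambda)\triangleq\frac1\ell\Lambda(\mathcal T_m,\ell\lambda)=\frac1\ell\log\mathbb E\,e^{\ell\lambda h_m},\qquad\lambda\ge0 .$$

Each $p_m$ is convex, nondecreasing and $1$-Lipschitz, and $p_m(0)=0$.

### A. Localization in Time

Extend the elements of $\mathcal T_m$ by zero to $\mathbb R$, and write $\hat f(s)=\int f(t)e^{-2\pi ist}dt$. We need an $L^1$ version of the principle that simultaneous time and band limiting costs few dimensions [12]. The proof uses multipole expansions as in [13].

**Lemma 3.** *For all large $m$, there are a subspace $F_m\subset\mathcal T_m$ of codimension at most $C\log^2m$ and a linear map $J_m:F_m\to L^1(\mathbb R)$ with the following property. For $f\in F_m$, the function $J_mf$ is real, its Fourier transform vanishes for $|s|\ge m+2$, and $\|J_mf-f\|_1\le\|f\|_1/m$.*

*Proof.* Let $f=\sum_{|k|\le m}c_ke^{2\pi ikt}$ on $[0,1]$. Then $|c_k|\le\|f\|_1$ and

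$$\hat f(s)=\frac{1-e^{-2\pi is}}{2\pi i}\sum_{|k|\le m}\frac{c_k}{s-k}.$$

Group the indices according to whether $k\ge0$ or $k<0$, and according to the integer $j$ with $2^j\le m+1-|k|<2^{j+1}$. There are at most $C\log m$ groups. If $a$ is the midpoint of a group $G$, then $|k-a|\le|s-a|/2$ for $k\in G$ and $|s|\ge m+1$.

Let $r=\lceil3\log_2m\rceil$. Define $F_m$ by the conditions $\sum_{k\in G}c_k(k-a)^d=0$ for all groups $G$ and all $0\le d<r$. Its codimension is at most $C\log^2m$. For $f\in F_m$, expanding $1/(s-k)$ about $k=a$ gives

$$\sum_{k\in G}\frac{c_k}{s-k}=\sum_{k\in G}\frac{c_k}{s-k}\Big(\frac{k-a}{s-a}\Big)^r .$$

Consequently,

$$|\hat f(s)|+|\hat f'(s)|\le\frac{Cmr2^{-r}\|f\|_1}{|s|-m},\qquad|s|\ge m+1 .$$

Let $\chi$ equal $1$ for $|s|\le m+1$, equal $0$ for $|s|\ge m+2$, and be linear in between. Define $J_mf$ by $\widehat{J_mf}=\chi\hat f$, and put $g=(1-\chi)\hat f$. The Cauchy–Schwarz inequality and Plancherel's theorem give

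$$\|f-J_mf\|_1\le C(\|g\|_2+\|g'\|_2)\le Cmr2^{-r}\|f\|_1 .$$

For large $m$ this is at most $\|f\|_1/m$. ∎

Let $\mathcal S_n\subset L^1[0,\pi]$ be the span of $\sin\theta,\dots,\sin n\theta$. Lemmas 2 and 3 allow us to cut this space into independent blocks.

**Lemma 4.** *The limit $p(\lambda)=\lim_mp_m(\lambda)$ exists, and for all large $m$,*

$$|p(\lambda)-p_m(\lambda)|\le C(1+\lambda)\frac{\log^3m}m,\qquad\lambda\ge0. \tag{10}$$

*For every continuous $\omega\ge0$ on $[0,\pi]$,*

$$\lim_{n\to\infty}\frac1n\Lambda\Big(\mathcal S_n,\frac{n\omega}\pi\Big)=\frac1\pi\int_0^\pi p(\omega(\theta))\,d\theta. \tag{11}$$

*Proof.* Fix a large $m$. Place $M=\lfloor n/\ell\rfloor$ consecutive intervals of length $\pi\ell/n$ in $[0,\pi]$. Let $E$ be the direct sum of rescaled copies of $\mathcal T_m$ on these intervals, and let $F\subset E$ be the corresponding sum of copies of $F_m$. By (P1)–(P3) and the uniform continuity of $\omega$,

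$$\lim_{n\to\infty}\frac1n\Lambda\Big(E,\frac{n\omega}\pi\Big)=\frac1\pi\int_0^\pi p_m(\omega(\theta))\,d\theta .$$

Given $f\in F$, apply the rescaled map $J_m$ to each block of $f$, and let $g\in L^1(\mathbb R)$ be the sum of the results. The blocks have disjoint supports, so $\|g-f\|_1\le\|f\|_1/m$. The angular frequencies of $g$ are at most $2\pi(m+2)\cdot n/(\pi\ell)=n$ in modulus. Put

$$Jf(\theta)=\sum_{j\in\mathbb Z}\big(g(2\pi j+\theta)-g(2\pi j-\theta)\big),\qquad0\le\theta\le\pi .$$

For integers $k>n$, we have $\int_0^\pi Jf\,\sin k\theta\,d\theta=\int_{\mathbb R}g\,\sin k\theta\,d\theta=0$. Hence $Jf\in\mathcal S_n$. The folding operation is a contraction from $L^1(\mathbb R)$ to $L^1[0,\pi]$ and leaves $f$ fixed. Therefore $\|Jf-f\|_1\le\|f\|_1/m$.

For large $n$, Lemma 2 applies to $E$ and $\mathcal S_n$ with $\tau=C(\log^2m)/m$. It gives

$$\limsup_{n\to\infty}\Big|\frac1n\Lambda\Big(\mathcal S_n,\frac{n\omega}\pi\Big)-\frac1\pi\int_0^\pi p_m(\omega)\,d\theta\Big|\le C(1+\|\omega\|_\infty)\frac{\log^3m}m. \tag{12}$$

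Take $\omega\equiv\lambda$. Since $m$ is arbitrarily large, (12) shows that $n^{-1}\Lambda(\mathcal S_n,n\lambda/\pi)$ converges, and that its limit $p(\lambda)$ satisfies (10). Letting $m\to\infty$ in (12) then proves (11). ∎

### B. Universality

Consider a sequence of controllable systems $(A_n,B_n)$ of order $n$ with horizons $T_n$. We impose one condition on the spectrum.

**Assumption 1.** There is a sequence $L_n=o(n)$ such that all but $o(n)$ eigenvalues of $T_nA_n$, counted with algebraic multiplicity, have modulus at most $L_n$.

This holds, for example, if $\|A_n\|$ and $T_n$ are bounded. The eigenvalues may be complex, repeated, unstable or zero. The following lemma reduces such systems to polynomials.

**Lemma 5.** *Let $F_n\subset L^1[-1,1]$ be the real solution space of a real differential equation $\prod_i(d/dx-\mu_i)y=0$ of order at most $n$, where $|\mu_i|\le L_n=o(n)$. Fix $\delta>0$ and put $n'=n+\lceil\delta n\rceil$. Then there are linear maps $J$ from $F_n$ into the real polynomials of degree less than $n'$ such that $\|Jy-y\|_1\le o(1)\|y\|_1$, uniformly in $y\in F_n$.*

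*Proof.* Let $\mathcal E$ be the filled ellipse with foci $\pm1$ whose semiaxes sum to $2$. Let $(Qy)(x)=\int_0^xy$. In the supremum norm on either $[-1,1]$ or $\mathcal E$, we have $\|Q^r\|\le2^r/r!$.

The operator $W=\prod_i(1-\mu_iQ)$ and its inverse are power series in $Q$. Their coefficients are dominated by those of $(1-L_nQ)^{-n}$. On either set, their norms are therefore at most

$$\sum_{r\ge0}\binom{n+r-1}r\frac{(2L_n)^r}{r!}\le\inf_{0<s<1}e^{2L_n/s}(1-s)^{-n}=e^{o(n)} .$$

Since $\frac d{dx}(1-\mu Q)=\frac d{dx}-\mu$, the function $Wy$ is a polynomial of degree less than $n$ for every $y\in F_n$. Bernstein's inequality [19] bounds its maximum on $\mathcal E$ by $2^n$ times its maximum on $[-1,1]$. Hence

$$\max_{\mathcal E}|y|\le2^ne^{o(n)}\|y\|_\infty .$$

The $j$th Chebyshev coefficient of $y$ is at most $2^{1-j}\max_{\mathcal E}|y|$ in modulus [19]. Let $Jy$ consist of the terms of degree less than $n'$ in the Chebyshev series. Then $\|y-Jy\|_\infty\le\eta_n\|y\|_\infty$ with $\eta_n=2^{-\delta n+o(n)}$.

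Expansion in Legendre polynomials gives $\|Jy\|_\infty\le n'^2\|Jy\|_1$. For large $n$, it follows that $\|y-Jy\|_1\le4\eta_nn'^2\|Jy\|_1$. This implies the claim. ∎

We can now identify the limit. Define

$$\Psi(\lambda)\triangleq\frac1\pi\int_0^\pi p\Big(\frac\pi2\lambda\sin\theta\Big)d\theta,\qquad I_*(\sigma)\triangleq\sup_{\lambda\ge0}\big(\lambda\sigma-\Psi(\lambda)\big). \tag{13}$$

**Theorem 2.** *Let $I_n$ be the price of sparsity of a sequence of controllable single-input systems satisfying Assumption 1. Then $I_n\to I_*$ locally uniformly on $[0,1)$.*

*Proof.* We first show that, for every $\lambda\ge0$,

$$\lim_{n\to\infty}\frac1n\log\mathbb E\,e^{\lambda nh}=\Psi(\lambda). \tag{14}$$

Rescale time to $[-1,1]$. By controllability and the Cayley–Hamilton theorem, the components of $b$ span the real solution space $E_n$ of the equation whose characteristic roots are the eigenvalues of $-T_nA_n/2$. By (4) and (P2), we have $\log\mathbb E\,e^{\lambda nh}=\Lambda(E_n,\lambda n/2)$.

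The roots of modulus at most $L_n$ determine a subspace $F_n\subset E_n$ of dimension $n-o(n)$. Fix $0<\delta\le1/8$, and let $\Pi_{n'}$ be the space of polynomials of degree less than $n'=n+\lceil\delta n\rceil$. By Lemma 5, we can apply Lemma 2 with $\tau=2\delta$ when $n$ is large. Together with (P1), this gives

$$|\Lambda(E_n,\lambda n/2)-\Lambda(\Pi_{n'},\lambda n'/2)|\le C\delta\big(\log(1/\delta)+\lambda\big)n .$$

The substitution $x=\cos\theta$ in (P2) turns $\Pi_{n'}$ into $\mathcal S_{n'}$, and the weight into $(\lambda n'/2)\sin\theta$. By (11), $\Lambda(\Pi_{n'},\lambda n'/2)/n'\to\Psi(\lambda)$. Letting $\delta\to0$ proves (14).

By Lemma 1, every subsequence of $(I_n)$ has a further subsequence that converges locally uniformly on $[0,1)$. Its limit $\tilde I$ is continuous, convex and nondecreasing, and $\tilde I(0)=0$. We have

$$\mathbb E\,e^{\lambda nh}=1+\lambda n\int_0^1e^{n(\lambda\sigma-I_n(\sigma))}d\sigma .$$

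For any $0<\eta<1$, the integrand on $[1-\eta,1)$ is at most $e^{n(\lambda-I_n(1-\eta))}$. Laplace's method and (14) therefore give

$$\Psi(\lambda)=\sup_{0\le\sigma<1}\big(\lambda\sigma-\tilde I(\sigma)\big).$$

At every point, $\tilde I$ has a supporting line of nonnegative slope. Thus $\tilde I=I_*$, and the whole sequence converges. ∎

### C. The Exponent

To find the behaviour of $I_*$ near zero, we need only the mean $\rho_m\triangleq\mathbb E\,h_m$ for one block. Put $\kappa=\frac32-\sqrt2$.

**Proposition 2.** *As $m\to\infty$, $\rho_m=m^{-\kappa+o(1)}$.*

The proof is given in the Appendix. The error in (10) is almost as small as $1/m$, and this accuracy determines the exponent exactly.

**Theorem 3.** *The limit function $I_*$ of Theorem 2 is positive on $(0,1)$, and*

$$\lim_{\sigma\to0+}\frac{\log I_*(\sigma)}{\log\sigma}=6+4\sqrt2 .$$

*Proof.* Let $m$ be large. By (10), we have $|p-p_m|\le\epsilon_m$ on $[0,2]$, where $\epsilon_m=C(\log^3m)/m$. We show that

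$$I_*(\rho_m/2)\le\epsilon_m\le I_*(C\rho_m\log^3m). \tag{15}$$

Jensen's inequality gives $p_m(\lambda)\ge\lambda\rho_m$. By (13),

$$\Psi(\lambda)\ge\lambda\rho_m-\epsilon_m,\qquad0\le\lambda\le1 .$$

By Proposition 2, $\epsilon_m\le\rho_m/2$ for large $m$. For $\lambda\ge1$, convexity and $\Psi(0)=0$ then give $\Psi(\lambda)\ge\lambda\Psi(1)\ge\lambda\rho_m/2$. This proves the first inequality in (15).

For the second, Markov's inequality gives $\mathbb P(h_m\ge e\rho_m)\le e^{-1}$. By (3), $\mathbb P(h_m\ge s)\le e^{1-s/(e\rho_m)}$ for all $s\ge0$. Integration yields $\mathbb E\,e^{h_m/(6\rho_m)}\le4$.

Put $\lambda_m=1/(3\pi\ell\rho_m)$, which tends to zero. Then

$$\Psi(\lambda_m)\le p_m\Big(\frac\pi2\lambda_m\Big)+\epsilon_m\le\frac{\log4}\ell+\epsilon_m\le2\epsilon_m .$$

Hence $I_*(3\epsilon_m/\lambda_m)\ge\epsilon_m$. Since $3\epsilon_m/\lambda_m\le C\rho_m\log^3m$, (15) follows.

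Both arguments of $I_*$ in (15) are $m^{-\kappa+o(1)}$, while $\epsilon_m=m^{-1+o(1)}$. Fix $0<\eta<1$, and apply (15) with the two choices $m=\lceil\sigma^{-(1\pm\eta)/\kappa}\rceil$. Monotonicity of $I_*$ gives

$$\sigma^{(1+\eta)/\kappa+o(1)}\le I_*(\sigma)\le\sigma^{(1-\eta)/\kappa+o(1)}\qquad(\sigma\to0).$$

Since $\eta$ is arbitrary and $1/\kappa=6+4\sqrt2$, the limit follows. Positivity on all of $(0,1)$ follows from monotonicity. ∎

## V. EXAMPLES

**Chain of integrators.** Consider $y^{(n)}=u$, whose case $n=2$ is the non-normal example of [2]. The largest value of the coordinate $y^{(n-1)}$ is $T$ on $\mathcal R$ and $(1-\sigma)T$ on $\mathcal R^\sigma$. To recover *every state* of $\mathcal R$, the input bound must therefore be multiplied by $1/(1-\sigma)$.

All eigenvalues are zero, so Assumption 1 holds for any horizons. To recover the *volume* of $\mathcal R$, the required factor tends to $e^{I_*(\sigma)}$ as $n\to\infty$. For $\sigma\to0$, this limit is $1+\sigma^{6+4\sqrt2+o(1)}$.

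**Incommensurate oscillators.** This example shows that the exponent in Theorem 1 is optimal. Let $n=2m$, and let $b(t)$ have the components $\cos\omega_kt$ and $\sin\omega_kt$, where $\omega_1,\dots,\omega_m$ are linearly independent over $\mathbb Q$.

The support function of $\mathcal R/T$ is $T^{-1}\int_0^T|q^{\mathrm T}b(t)|\,dt$. By the Kronecker–Weyl theorem, it converges as $T\to\infty$, uniformly on the unit sphere, to

$$\frac2\pi\,\mathbb E\Big|\sum_ka_ke^{i\phi_k}\Big|,\qquad a_k^2=q_{2k-1}^2+q_{2k}^2 ,$$

where the $\phi_k$ are independent uniform angles. Sawa's inequality [17] states that $\mathbb E|\sum_ka_ke^{i\phi_k}|\ge\frac{\sqrt\pi}2(\sum_ka_k^2)^{1/2}$. We can thus choose $T=T_n$ so large that $\mathcal R/T$ contains the ball of radius $(1-1/n)/\sqrt\pi$.

For any $a>0$, the support function of $\mathcal R^\sigma/T$ is at most

$$(1-\sigma)a+\frac1T\int_0^T\big(|q^{\mathrm T}b(t)|-a\big)_+dt .$$

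Since $\|b(t)\|^2=n/2$, the mean of this bound over the unit sphere tends to $(1-\sigma)a+\mathbb E(|g|-a)_+$, where $g$ is a centred Gaussian variable of variance $1/2$. Choose $a$ with $\operatorname{erf}a=\sigma$. The limit is then $e^{-a^2}/\sqrt\pi$.

By Urysohn's inequality, the volume of a convex body is at most that of the ball whose radius is the mean of its support function. Therefore

$$\liminf_{n\to\infty}I_n(\sigma)\ge a^2\ge\frac\pi4\sigma^2,\qquad0<\sigma<1 .$$

**Harmonic oscillators.** This example shows that $L_n=o(n)$ cannot be weakened to $L_n=O(n)$. The system belonging to $\mathcal T_m$ has order $n=2m+1$, and its eigenvalues have modulus less than $\pi n$. For this system, the limit in (14) is $p(\lambda)$ instead of $\Psi(\lambda)$.

If its price converged to $I_*$, Laplace's method would give $p=\Psi$. By the equality case of Jensen's inequality in (13), we would then have $\Psi(\lambda)=p(\lambda)=c\lambda$ near zero. If $c>0$, then $I_*$ vanishes near zero. If $c=0$, then $I_*$ grows at least linearly. Both cases contradict Theorem 3.

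## VI. CONCLUSION

We have measured the cost of a prescribed hands-off ratio $\sigma$ by the volume lost from the reachable set. For every controllable single-input system and $\sigma\le1/2$, the cost per dimension is at most $32\sigma^2+1/n$, and the quadratic order is optimal. Under Assumption 1, the cost converges as $n\to\infty$ to a universal function, which vanishes at $\sigma=0$ with exponent $6+4\sqrt2$. None of these results requires normality.

The results concern volume and do not improve the guarantee for an individual worst-case state. We have not found a closed form for $I_*$, the correction hidden in the $o(1)$ of its exponent, or the best constant in Theorem 1, which lies between $\pi/4$ and $32$.

## APPENDIX

### PROOF OF PROPOSITION 2

Let $n=2m+1$ and $N=n+1$. Given $t_1,\dots,t_N$, let $D_j$ be the absolute determinant of the vectors $b(t_i)$, $i\ne j$.

The body $K(b(t_1),\dots,b(t_N))$ is a linear image of the $N$-dimensional cross-polytope. The images of the $2^N$ facets cover almost every point of this body twice. As in [18], summing their volumes gives

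$$n!\operatorname{vol}K=2^n\,\mathbb E_\varepsilon\Big|\sum_j\varepsilon_jD_j\Big|,$$

where the $\varepsilon_j$ are independent uniform signs.

Put $z_j=e^{2\pi it_j}$ and $d_j=1/|P'(z_j)|$. The Vandermonde formula gives $D_j=c_n\,d_j\prod_{i<k}|z_i-z_k|$, where $c_n$ depends only on the choice of basis. By (7) with $k=1$ and Khintchine's inequality,

$$\rho_m\asymp\frac{\mathbb E_N\big(\sum_jd_j^2\big)^{1/2}}{\mathbb E_N\sum_jd_j}. \tag{16}$$

Separating one point from the ensemble and using rotation invariance, we obtain from (C1), for fixed $1\le q<2$,

$$\mathbb E_N\sum_jd_j^q=N\,\frac{\mathbb E_{N-1}|P(1)|^{1-q}}{\mathbb E_{N-1}|P(1)|}\asymp N^{1/2+(q-1)^2/2}. \tag{17}$$

In particular, the denominator in (16) is of order $N^{1/2}$. It remains to show that the numerator is $N^{\sqrt2-1+o(1)}$.

For the upper bound, take $q=\sqrt2$ in (17). Then

$$\mathbb E_N\Big(\sum_jd_j^2\Big)^{1/2}\le\Big(\mathbb E_N\sum_jd_j^q\Big)^{1/q}\le CN^{\sqrt2-1}.$$

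For the lower bound, fix $0<a<a'<\sqrt2$. By (C2) and Markov's inequality, with probability tending to one,

$$Y_{a'}\ge\frac{\mathbb E_NY_{a'}}{\log N},\qquad Y_a\le(\log N)\,\mathbb E_NY_a .$$

On this event,

$$\max_{|z|=r_N}\frac1{|P(z)|}\ge\Big(\frac{Y_{a'}}{Y_a}\Big)^{1/(a'-a)}\ge N^{(a+a')/2-o(1)}.$$

By (C3), with probability tending to one, every arc of length $1-r_N$ contains at most $CN(1-r_N)$ points. Summing over such arcs gives

$$\sum_j|z-z_j|^{-2}\le\frac{CN}{1-r_N}\le CN^2\qquad\text{for all }|z|=r_N .$$

Partial fractions and the Cauchy–Schwarz inequality now yield

$$\frac1{|P(z)|}=\Big|\sum_j\frac1{P'(z_j)(z-z_j)}\Big|\le CN\Big(\sum_jd_j^2\Big)^{1/2}.$$

Hence the numerator in (16) is at least $N^{(a+a')/2-1-o(1)}$. Since $a$ and $a'$ can be taken arbitrarily close to $\sqrt2$, we conclude that $\rho_m=N^{\sqrt2-3/2+o(1)}$. ∎
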